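# On the Ergodic Structure of Totally Positive Copula Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For totally positive copulas, simple measures of concordance carry information about entropy. We study how far this extends to infinitely many variables. We prove that every ergodic stationary MTP2 sequence is isomorphic to an i.i.d. sequence. No Markov, Gibbs, smoothness or correlation-decay assumption is made. Hence the average of Spearman's rho over lags decides whether such a sequence is Bernoulli, and entropy then classifies it. Without ergodicity, the sequence is, given its almost periodic part, an interleaving of independent variables and independent Bernoulli sequences on arithmetic progressions. We also prove a recursive structure theorem for fields on $\mathbb Z^d$, and strict monotonicity of the entropy rate in the supermodular order.

## 1 Introduction

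Models for many dependent variables are usually examined through a few pairwise statistics. Rank correlations are a natural choice, since they depend only on the copula and are cheap to compute. In general they say little about joint quantities such as entropy.

Total positivity changes this. Tenzer and Elidan (2013, 2016) showed that mutual information increases along a supermodularly ordered family of totally positive copulas, so that Spearman's rho ranks the members of the family by entropy. Their proof uses the logarithm of the density as a supermodular test function. This suggests asking what rank correlation and entropy determine for a totally positive time series.

The benchmark is the class of Bernoulli processes, those isomorphic to i.i.d. ones, for which entropy is a complete invariant. Ergodicity, mixing, complete positivity of entropy and the Bernoulli property are in general all different (Ornstein, 1974). For associated processes, pair covariances characterize ergodicity (Newman, 1984), but ergodicity does not imply even mixing. The Bernoulli property has been proved for particular positively dependent models, including the Ising plus state and wired Potts models (Adams, 1992; Häggström et al., 2002). These proofs use extremal boundary conditions. Under negative dependence it holds for determinantal processes (Lyons and Steif, 2003) and strongly Rayleigh processes (OpenAI, 2026).

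In this work we show that **for totally positive sequences, ergodicity alone implies the Bernoulli property**. We also describe the stationary totally positive sequences that are not ergodic. The conclusion is special to one time dimension. On $\mathbb Z^2$ it fails, and we show that on every $\mathbb Z^d$ a rigid factor is the only obstruction.

The main idea concerns equality in the argument of Tenzer and Elidan. Far-apart copies of a stationary field form an exchangeable totally positive family. For such a family, their test function forces equality in an entropy inequality of Gozlan et al. (2021). The equality case shows that two conditionally dependent sites must have the same long-range component.

Section 2 collects background. Section 3 states and proves the structure theorem, using a proposition on vanishing correlations that is proved in Section 4. Section 5 treats entropy monotonicity, Section 6 gives examples, and Section 7 concludes.

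## 2 Preliminaries

### 2.1 Total Positivity

Write $\vee,\wedge$ for the coordinatewise maximum and minimum, $H$ for entropy, and $KL$ for relative entropy.

**Definition 2.1.** A law $P$ on a finite product of finite chains is *MTP2* if $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$. A family of real random variables is MTP2 if every finite subfamily is MTP2 after any nondecreasing finite-valued quantization of its coordinates.

This is a property of the copulas. It includes laws with MTP2 densities and allows singular laws.

The property is preserved by marginalization, conditioning on coordinates, limits, and adjoining an observation of one coordinate through a TP2 kernel. Conditional means are nondecreasing in the conditioning values. MTP2 variables are *associated*: increasing functions of them have nonnegative covariance. See Karlin and Rinott (1980).

We use three facts about bounded associated variables (Newman, 1984):

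* Mutually uncorrelated blocks are independent.
* $|\mathrm{Cov}(f(S),g(S'))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\,\mathrm{Cov}(S,S')$.
* A stationary field is ergodic if and only if the averages of its covariance function over growing boxes tend to zero.

### 2.2 Stationary Fields

Let $X=(X_i)_{i\in\mathbb Z^d}$ be stationary and MTP2, with law $\mu$ and shifts $T^g$. Fix positive numbers $(c_s)_{s\in\mathbb Q}$ with sum one, and put
$$B_{i,s}=1\{X_i>s\},\qquad p_i=\tfrac14+\tfrac12\sum_s c_sB_{i,s},\qquad r(g)=\mathrm{Cov}(p_0,p_g)\ge0 .$$
Each of $X$, $B$ and $p$ determines the others. Let $\sigma$ be the spectral measure of $r$. Spearman's autocorrelation is $\rho(g)=12\,\mathrm{Cov}(F(X_0),F(X_g))$, where $F$ is the marginal distribution function, taken at the midpoint of each jump.

A *factor* is a shift-invariant sub-$\sigma$-field. It is *rigid* if, for some $|g_k|\to\infty$, we have $T^{g_k}f\to f$ for all its square-integrable functions. The *Kronecker factor* is generated by the eigenfunctions of the shifts.

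A field is *Bernoulli* if it is isomorphic to an i.i.d. field, possibly trivial or of infinite entropy. We use the following results (Ornstein, 1974; Ornstein and Weiss, 1987):

* Factors of Bernoulli fields are Bernoulli.
* A field generated by an increasing sequence of Bernoulli factors is Bernoulli.
* Bernoulli fields on a fixed finite alphabet form a closed set for $\bar d$, the limiting minimal expected fraction of disagreements on large boxes.
* Bernoulli fields of equal entropy are isomorphic.

### 2.3 The Sequential Coupling

Given two laws on $\{0,1\}^N$, take i.i.d. uniform variables $V_k$ and set $Y_k=1\{V_k\le q_k\}$ and $Y'_k=1\{V_k\le q'_k\}$. Here $q_k,q_k'$ are the respective conditional probabilities of a one, given the earlier coordinates. Put $Z^+=Y\vee Y'$ and $Z^-=Y\wedge Y'$.

The next lemma is the entropic four functions inequality of Gozlan et al. (2021). See also Madiman et al. (2025).

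**Lemma 2.2.** *We have $H(Z^+)+H(Z^-)\ge H(Y)+H(Y')$. Equality forces $q_k\vee q_k'$ to be a function of $Z^+_{<k}$, and $q_k\wedge q_k'$ to be a function of $Z^-_{<k}$. For every MTP2 law $P$,*
$$KL(Z^+\|P)+KL(Z^-\|P)\le KL(Y\|P)+KL(Y'\|P).$$

**Proof.** Let $h$ be the binary entropy. Conditioning further on $(Y_{<k},Y'_{<k})$ gives
$$H(Z_k^+|Z^+_{<k})+H(Z_k^-|Z^-_{<k})\ge E[h(q_k\vee q_k')+h(q_k\wedge q_k')]=E[h(q_k)+h(q_k')].$$
Sum over $k$. Strict concavity of $h$ gives the equality case. Supermodularity of $\log P$ gives the last claim. ∎

## 3 The Structure of Stationary Totally Positive Fields

Say that a law *splits* if $\mathbb Z^d$ can be partitioned into cosets $i+\Gamma$ of subgroups so that the restrictions to these cosets are independent, MTP2 and $\Gamma$-stationary. The subgroup may vary with the coset and may be $\{0\}$. The restrictions are the *pieces*, and the *rank* of a piece is the rank of $\Gamma$. A field *splits over a factor* if almost all its conditional laws given that factor split.

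**Theorem 3.1.** *Let $X$ be a stationary MTP2 field on $\mathbb Z^d$.*

*(a) $X$ splits over its Kronecker factor, and the pieces of rank $d$ are ergodic.*

*(b) If $X$ is ergodic, then either it is Bernoulli, or it splits over a nontrivial rigid factor into pieces of rank less than $d$. The alternatives are exclusive.*

*(c) If $X$ is ergodic and $d=1$, then it is Bernoulli.*

The pieces are again stationary MTP2 fields, so (a) and (b) can be applied recursively. For sequences the recursion ends at once.

**Corollary 3.2.** *Let $X$ be a stationary MTP2 sequence.*

*(i) $X$ is Bernoulli if and only if $n^{-1}\sum_{g=1}^n\rho(g)\to0$. Two such sequences are isomorphic if and only if their entropies agree.*

*(ii) Given its Kronecker factor, $X$ consists of mutually independent pieces, each a single variable or a Bernoulli sequence on an arithmetic progression.*

We need the following proposition, whose proof occupies Section 4.

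**Proposition 3.3.** *If $r(g)\to0$ as $|g|\to\infty$, then $X$ is Bernoulli.*

### 3.1 Exchangeable Mixtures

**Lemma 3.4.** *Let $\pi$ be a probability measure on the laws on a finite binary cube, with support $\Theta$. Suppose that $P_N=\int\theta^{\otimes N}d\pi(\theta)$ is MTP2 for every $N$. Let $\theta,\theta'\in\Theta$.*

*(i) $\theta$ is MTP2.*

*(ii) For any order of the coordinates, the laws $\theta^\pm$ of $Z^\pm$ in the sequential coupling of $\theta,\theta'$ belong to $\Theta$.*

*(iii) If two coordinates $A,B$ satisfy $\mathrm{Cov}_\theta(A,B)>0$, then*
$$\mathrm{sign}(E_{\theta'}A-E_\theta A)=\mathrm{sign}(E_{\theta'}B-E_\theta B).$$

**Proof.** The conditional law of the first copy given the other $N-1$ is MTP2, and it converges almost surely to the directing measure. Since MTP2 is a closed condition, (i) follows.

Put $\kappa_N(\tau)=N^{-1}KL(\tau^{\otimes N}\|P_N)$. If $\tau\in\Theta$, then $\kappa_N(\tau)\to0$, because
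$$P_N\ge\pi\{\theta:\theta\ge(1-\varepsilon)\tau\}\,(1-\varepsilon)^N\tau^{\otimes N}$$
and the first factor is positive. If $\tau\notin\Theta$, then $\liminf\kappa_N(\tau)>0$. Indeed, the event that the empirical law is close to $\tau$ is typical under $\tau^{\otimes N}$ and, by Hoeffding's inequality, exponentially unlikely under $P_N$.

Apply the supermodular function $\log P_N$ to $N$ independent copies of the coupled pair. This gives
$$\sum_\pm\big[H(\theta^\pm)+\kappa_N(\theta^\pm)\big]\le H(\theta)+H(\theta')+o(1).$$
Comparison with Lemma 2.2 proves (ii), and shows that equality holds in its entropy inequality.

For (iii), restrict to $(A,B)$, in that order. Write $a=E_\theta A$ and $\beta_x=\theta(B=1|A=x)$, with primes for $\theta'$. By assumption $0<a<1$ and $\beta_0<\beta_1$.

Suppose $a'<a$. Then $(A,A')$ takes the values $(0,0)$ and $(1,0)$ with positive probability. The equality case for the minimum gives $\beta_0\wedge\beta_0'=\beta_1\wedge\beta_0'$, so $\beta'_0\le\beta_0$. If $a'>0$, the equality case for the maximum gives $\beta_1\vee\beta_1'=\beta_1\vee\beta_0'=\beta_1$. Therefore
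$$E_{\theta'}B\le\beta_0+a'(\beta_1-\beta_0)<E_\theta B .$$
Exchanging zeros with ones, and $A$ with $B$, gives the other implications. ∎

### 3.2 Limits of Shifts

Let $\mathcal S$ be the set of weak operator limits on $L^2(\mu)$ of sequences $T^{g_k}$ with $|g_k|\to\infty$. It is a compact commutative semigroup of Markov operators with separately continuous multiplication. It is closed under adjoints and commutes with the shifts. We use three standard facts (Eisner et al., 2015, Chapters 13 and 16):

* Every nonempty closed subsemigroup contains an idempotent.
* An idempotent of $\mathcal S$ is the conditional expectation onto a factor, which is necessarily rigid.
* The conditional expectation onto the Kronecker factor belongs to $\mathcal S$.

Each $Q\in\mathcal S$ has a shift-equivariant kernel, $Qf(x)=\int f\,d\theta_x$. We regard $\theta_x$ as a law of the binary array $B$.

**Lemma 3.5.** *For each $Q\in\mathcal S$, almost every $\theta_x$ splits. Let $\Gamma_x$ be the subgroup carrying the piece at $0$. If $Qp_0$ is nonconstant, then for almost every $x$ the variable $p_0$ is correlated with some $\Gamma_x$-invariant function in $L^2(\mu)$.*

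**Proof.** Let $\pi$ be the law of $\theta_x$ and $\Theta$ its compact support. Both are shift-invariant. If $T^{g_k}\to Q$, then for bounded $f_1,\dots,f_N$,
$$\lim_{k_1}\cdots\lim_{k_N}E\prod_{l=1}^N T^{g_{k_l}}f_l=E\prod_{l=1}^NQf_l .$$
Any vector of threshold indicators of $X$ is MTP2. Hence Lemma 3.4 applies to every finite projection of $\pi$.

Fix $\theta\in\Theta$. Join two sites $i,j$ if $\mathrm{Cov}_\theta(p_i,p_j)>0$. By Lemma 3.4(i) and association, the connected components are independent. Let $\Gamma$ be the component of $0$. By shift invariance, it suffices to show that for almost every $\theta$ this is a subgroup on which $\theta$ is stationary. We may assume $\Gamma\neq\{0\}$. Put $W_i(\theta)=E_\theta p_i$.

*Step 1: for every $\theta'\in\Theta$, the sign of $W_i(\theta')-W_i(\theta)$ is the same for all $i\in\Gamma$.*

Each $i\in\Gamma$ has a coordinate $B_{i,t}$ that is nonconstant under $\theta$. Two such coordinates at one site are positively correlated. By Lemma 3.4(iii), their differences $E_{\theta'}B_{i,t}-E_\theta B_{i,t}$ have a common sign $\epsilon_i$.

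Suppose $\epsilon_i\ge0$ and $E_{\theta'}B_{i,s}<E_\theta B_{i,s}$ for some $s$. Then $E_\theta B_{i,s}=1$, so $s<t$ and
$$0<E_{\theta'}B_{i,t}\le E_{\theta'}B_{i,s}<1 .$$
These two coordinates are positively correlated under $\theta'$, which contradicts Lemma 3.4(iii) with $\theta,\theta'$ exchanged. The case $\epsilon_i\le0$ is symmetric.

Thus every difference at site $i$ has sign $\epsilon_i$ or is zero, and $\epsilon_i$ is the sign of $W_i(\theta')-W_i(\theta)$. Adjacent sites have positively correlated coordinates, so $\epsilon_i$ is constant on $\Gamma$.

*Step 2: if $\theta'\in\Theta$ and $W_0(\theta')=W_0(\theta)$, then $\theta'=\theta$ on $\Gamma$.*

By Step 1, all coordinate means on $\Gamma$ agree. Take finitely many coordinates over $\Gamma$, beginning with one at site $0$ that is nonconstant under $\theta$, and couple sequentially. By Lemma 3.4(ii), the law of $Z^+$ extends to an element of $\Theta$. Its first coordinate has the same mean as under $\theta$. By Step 1, so do all its coordinates over $\Gamma$. Hence $E(Y\vee Y')=EY=EY'$, and $Y=Y'$ almost surely.

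*Step 3: $\Gamma$ is a subgroup.*

All the $W_i$ have the same distribution function $G$ under $\pi$. Step 1 gives $G(W_i(\theta))=G(W_0(\theta))$ for $i\in\Gamma$. Since $G^{-1}(G(W_i))=W_i$ almost surely, for almost every $\theta$ we have $W_i(\theta)=W_0(\theta)$ throughout $\Gamma$.

Step 1 now says that the function
$$\chi(\theta')=\mathrm{sign}\big(W_0(\theta')-W_0(\theta)\big)$$
on $\Theta$ is invariant under the shifts by $\pm h$, for every $h\in\Gamma$. As $\chi(\theta)=0$, Step 2 shows that $\theta$ has the same law on $\Gamma\pm h$ as on $\Gamma$. The sets $\Gamma\pm h$ are therefore connected. They meet $\Gamma$, so they lie in $\Gamma$. This proves the splitting.

Finally, if $W_0$ is not $\pi$-almost surely constant, then for almost every $\theta$ the function $\chi$ is a nonconstant nondecreasing function of $W_0$. Viewing it as a function of $x$, we get
$$\mathrm{Cov}(p_0,Q^*\chi)=\mathrm{Cov}(Qp_0,\chi)>0,$$
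and $Q^*\chi$ is $\Gamma$-invariant. ∎

### 3.3 Proof for (a): The Kronecker Factor

Apply Lemma 3.5 to the conditional expectation onto the Kronecker factor. The mean of $\mathrm{Cov}_\theta(p_0,p_g)$ is the Fourier transform of the continuous part of $\sigma$, so its box averages tend to zero.

For almost every $\theta$, the function $g\mapsto\mathrm{Cov}_\theta(p_0,p_g)$ is nonnegative, is a stationary covariance on $\Gamma$, and vanishes off $\Gamma$. Its box averages converge, and the limit must be zero almost surely. If $\Gamma$ has finite index, the piece is therefore ergodic. ∎

### 3.4 Proof for (b): Ergodic Fields

A Bernoulli field is mixing and has no nontrivial rigid factor. By Proposition 3.3, it remains to treat the case $r(g)\not\to0$.

Ergodicity and $r\ge0$ imply that the box averages of $r^2$ tend to zero. By Wiener's lemma, $\sigma$ has no atoms. So $p_0$ is uncorrelated with every function invariant under a subgroup of finite index. Lemma 3.5 gives:
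$$\text{if }Q\in\mathcal S\text{ and }Qp_0\text{ is nonconstant, then almost surely all pieces have rank less than }d. \tag{3.1}$$

Identify the closed span of the centered $p_i$ with $L^2(\sigma)$. There $T^g$ is multiplication by the character $e_g$, and $Q$ is multiplication by a weak limit $u$ of characters. By the Riemann–Lebesgue lemma, $u$ vanishes on the absolutely continuous part of $\sigma$.

The Fourier coefficients of $(1-|u|^2)\sigma$ are $E\,\mathrm{Cov}_\theta(p_0,p_g)$. If all pieces are singletons, this measure is a multiple of Lebesgue measure. Writing $\sigma_s$ for the singular part of $\sigma$, we obtain:
$$\text{if almost surely all pieces are singletons, then }|u|=1\quad\sigma_s\text{-a.e.} \tag{3.2}$$

Since $r\not\to0$, some $Q\in\mathcal S$ has $u\ne0$. We claim that some nonzero $f\in L^2(\sigma)$ is fixed by an element of $\mathcal S$.

* If all pieces for $Q$ are singletons, then $\sigma_s\ne0$. By (3.2), $QQ^*$ fixes the singular component $f$ of $p_0-Ep_0$.
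* Otherwise, Lemma 3.5 gives $h\ne0$ such that $p_0-Ep_0$ has a nonzero projection $f$ onto the $T^h$-invariant functions. By the mean ergodic theorem $f\in L^2(\sigma)$. Any limit point of $T^{nh}$ fixes $f$.

The closed subsemigroup $\{P\in\mathcal S:Pf=f\}$ contains an idempotent $P$. The function $Pp_0$ is nonconstant, since otherwise $P$ would annihilate $L^2(\sigma)$. Lemma 3.5 and (3.1), applied to $P$, finish the proof. ∎

### 3.5 Proof for (c): Ergodic Sequences

Suppose $d=1$ and $r\not\to0$. Then $\sigma_s\ne0$, and $e_{g_k}$ has a nonzero weak limit in $L^2(\sigma_s)$ for some $|g_k|\to\infty$.

Pieces of rank less than one are singletons. By (3.1) and (3.2), every element of the weak closure of $\{e_g\}$ in $L^2(\sigma_s)$ is either zero or of modulus one. Let $\mathbb G$ be this compact set with zero removed. It is locally compact. Its elements have equal norms, so the weak and norm topologies agree on it. Hence $\mathbb G$ is a locally compact group, namely the norm closure of $\{e_g\}$.

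By Weil's lemma (Hewitt and Ross, 1963, Theorem 9.1), a cyclic subgroup of a locally compact group is either infinite and discrete, or relatively compact. The convergence of $e_{g_k}$ excludes the first possibility. So $\mathbb G$ is compact, and zero is not in the weak closure of $\{e_g\}$.

But $\sigma_s$ has no atoms, so Wiener's lemma gives $e_g\to0$ weakly along a set of density one. This contradiction shows that $r\to0$, and Proposition 3.3 applies. ∎

Corollary 3.2 follows from (a), (c) and the facts in Section 2, with the ergodicity criterion applied to the ranks $F(X_i)$.

## 4 Fields with Vanishing Correlations

We now prove Proposition 3.3 by revealing the field through noisy observations at random sites. The use of random observations to reduce covariances follows Montanari (2008). The monotone encoding by uniform variables follows Graham and Grimmett (2006), and the Fourier step in Lemma 4.2 is the argument of Friedgut (1998). The symbols $\lesssim$ and $\asymp$ hide absolute constants.

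### 4.1 Noisy Observations

Let $I,J,I_1,I_2,\ldots$ be independent sites with law $w$. Given the sites and $p$, let the $Y_k$ be independent Bernoulli variables with means $p_{I_k}$. When $p$ has law $\nu$, let $M^\nu_k(i)$ be the posterior mean of $p_i$ after $k$ observations.

We realize all these experiments with the same uniform variables by setting
$$Y^\nu_k=1\{V_k\le M^\nu_{k-1}(I_k)\}.$$
Each $M^\nu_k(i)$ is a martingale in the filtration of the pairs $(I_l,V_l)$. On the support of $w$, the limit $M^\nu_\infty$ has law $\nu$ and is independent of the sites. We identify it with $p$.

For $\nu=\mu$, omit the superscript and let $C_k(i,j)$ be the posterior covariance. Given the sites, the observations are MTP2, also jointly with further observations at any sites. Hence $M_k(i)$ is nondecreasing in the $Y_l$ and nonincreasing in the $V_l$, and $C_k\ge0$. Both terms on the left of
$$E[C_k(i,j)\mid\text{sites}]+\mathrm{Cov}(M_k(i),M_k(j)\mid\text{sites})=r(j-i) \tag{4.1}$$
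are nonnegative.

Put $v_i(k)=\mathrm{Var}\,M_k(i)$ and $v(k)=\sum_iw_iv_i(k)$. These are nondecreasing in $k$. If $w\ge\kappa\tilde w$ for another probability $\tilde w$, thinning the observations gives
$$v_i^{w}(k)\ge \Pr\{\mathrm{Bin}(k,\kappa)\ge \tilde k\}\;v_i^{\tilde w}(\tilde k). \tag{4.2}$$

**Lemma 4.1.** *Let $\beta=KL(\nu\|\mu)+KL(\nu'\|\mu)$, with all laws restricted to the support of $w$. Put $d_k=E|M_k^\nu(I)-M_k^{\nu'}(I)|$. Then $d_N\le d_k+\sqrt{\beta/k}$ for all $N\le\infty$ and $k\ge1$.*

**Proof.** The martingale property makes $d_k$ nondecreasing. Let $Z^\pm$ be the maximum and minimum of $Y^\nu,Y^{\nu'}$ over the first $k+L$ steps. Apply Lemma 2.2 given the sites, and then data processing. The divergences $\beta_\pm$ of $Z^\pm$ from the law of $Y^\mu$ satisfy $\beta_++\beta_-\le\beta$.

Let $S(y)$ be the mean of the last $L$ entries of $y$ minus the mean of the first $k$, and put $s=1/k+1/L$. Under $\mu$, the observations are i.i.d. given $p$. Hoeffding's lemma gives $Ee^{tS}\le e^{t^2s/8}$. The variational formula for relative entropy then gives $|ES(Z^\pm)|\le\sqrt{\beta_\pm s/2}$.

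Since $E(Z^+_{l+1}-Z^-_{l+1})=d_l$, we obtain
$$\frac1L\sum_{l=k}^{k+L-1}d_l-\frac1k\sum_{l<k}d_l\le\sqrt{\beta s}.$$
Let $L\to\infty$. ∎

Fix $b\ge0$. Let $M'$ be obtained from $M$ by resampling $V_1,\dots,V_b$, and put $D_k=M_k-M_k'$. A posterior after $b$ observations has density at most $3^b$ with respect to $\mu$. Lemma 4.1, applied to the two posteriors, gives for integers $K\ge2$ and $N\ge b$
$$E|D_N(I)|\le E|D_{Kb}(I)|+3/\sqrt K. \tag{4.3}$$

### 4.2 Local Approximation

Put $\mathcal N_\delta=\{0\}\cup\{g:r(g)>\delta\}$, a finite set. Let $\hat p_i$ be the conditional expectation of $M_N(i)$ given all the sites and those $V_l$ with $b<l\le N$ and $I_l\in i+\mathcal N_\delta$.

**Lemma 4.2.** *For integers $K\ge2$ and $m\ge1$,*
$$E(M_N(I)-\hat p_I)^2\lesssim\sqrt{v(Kb)}+K^{-1/2}+\big(m^{-1}+3^m\sqrt\delta\big)\sum_{l=b+1}^N\frac1l .$$

**Proof.** Fix the sites and $I=i$. Let $f$ be $M_N(i)$ averaged over $V_1,\dots,V_b$. By (4.3), the overall mean squared error of this averaging is at most $2\sqrt{v(Kb)}+3/\sqrt K$.

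Let $o_l$ be the mean change in $f$ when $V_l$ is moved from $1$ to $0$. With $q=M_{l-1}(I_l)$, the martingale property gives
$$o_l=E\Big[\frac{C_{l-1}(i,I_l)}{q(1-q)}\,\Big|\,\text{sites}\Big].$$
By (4.1), $o_l\lesssim\delta$ when $I_l\notin i+\mathcal N_\delta$. Call such $l$ far. Averaging also over the sites and $I$,
$$Eo_l\lesssim E\,\mathrm{Var}\Big(\sum_jw_jp_j\,\Big|\,l-1\text{ observations}\Big)\lesssim 1/l,$$
where the last bound comes from estimating $\sum_jw_jp_j$ by the sample mean.

Expand each $V_l$ in binary digits. For a digit $e$, let $\partial_ef$ be $f$ minus its average over that digit, and put $a_e=E|\partial_ef|$. Flipping the $t$-th digit moves $V_l$ by $2^{-t}$, so monotonicity gives $a_e\le2^{-t}o_l$. Thus $S:=\sum_ea_e\le\sum_lo_l$.

Since $\|\partial_ef\|_2^2\le a_e$, the Walsh coefficients of degree greater than $m$ have total squared weight at most $S/m$. Bonami's inequality $\sum_A3^{-|A|}\hat g(A)^2\le\|g\|_{4/3}^2$ bounds the weight of the remaining coefficients that involve a far digit by
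$$3^m\sum_{e\text{ far}}\|\partial_ef\|_{4/3}^2\le3^m\sum_{e\text{ far}}a_e^{3/2}\lesssim3^m\sqrt\delta\,S .$$
These two weights bound $E(f-\hat p_i)^2$. Average over the sites and $I$. ∎

### 4.3 Sparse Observations

From now on take $w_i\propto e^{-|i|_1/n}$. Then $w_i\le n^{-d}$ everywhere, $w_i\ge(3en)^{-d}$ on $\Lambda_n=[0,n)^d$, and $\Pr\{|I|_1>Rn\}\le d/R$.

**Lemma 4.3.** *If $N=o(n^d)$, then $v(N)\to0$ as $n\to\infty$.*

**Proof.** Suppose $v(N)\ge\eta>0$ along a subsequence. Let $a\le N$ be the first index with $v(a)\ge\eta/2$. Pass to a further subsequence on which $\gamma_K=\lim v(\lfloor a/K\rfloor)$ exists for every integer $K\ge2$. Put $\gamma=\inf_K\gamma_K$.

**Case $\gamma=0$.** Apply Lemma 4.2 with terminal time $a$ and $b=\lfloor a/K^2\rfloor$. With probability tending to one, none of the first $a$ sites lies in $I+\mathcal N_\delta$, and then $\hat p_I=Ep_0$. Hence
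$$\eta\lesssim\sqrt{\gamma_K}+K^{-1/2}+(m^{-1}+3^m\sqrt\delta)\log K .$$
Letting $\delta\to0$, then $m\to\infty$, then $K\to\infty$ gives a contradiction.

**Case $\gamma>0$.** Choose $K_n\to\infty$ so slowly that $v(\lfloor a/K_n^2\rfloor)\to\gamma$, and put $b=\lfloor a/K_n\rfloor$. For every fixed $K$,
$$v(\lfloor b/K\rfloor)\to\gamma,\qquad v(Kb)\to\gamma,\qquad v(N)-v(b)\ge\eta/2. \tag{4.4}$$
In particular $b\to\infty$. We will show that $v(N)-v(b)\to0$.

Write $\omega=(V_1,\dots,V_b)$ and $\xi=(I_l,V_l)_{l>b}$. Primes refer to independent copies of $\omega$. The sites $I_1,\dots,I_b$ are shared by all copies, and are held fixed except in unrestricted expectations.

*Step 1: two consequences of (4.4).* Put
$$\Delta_i=E_\xi|D_N(i)|-|D_b(i)|\ge0,\qquad s_i=\mathrm{Var}_\omega M_b(i).$$
We claim that
$$E\Delta_I\to0,\qquad \Pr\{s_I<\gamma/2\}\to0. \tag{4.5}$$
By (4.3), $E\Delta_I\le2\sqrt{v(Kb)-v(b)}+3/\sqrt K$. This proves the first claim.

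For $|i|_1,|j|_1\le Rn$, the law $w$ dominates $e^{-2R}$ times its translate by $i-j$. Take $K\ge2e^{2R}$. Stationarity and (4.2) give $v_i(b)\ge v_j(\lfloor b/K\rfloor)-o(1)$, uniformly in such $i,j$. Averaging over $j$ and then taking $R$ large shows that $\Pr\{v_I(b)<3\gamma/4\}\to0$.

The variable $s_i$ has mean $v_i(b)$. Observations $b+1,\dots,2b$ alone define an independent copy of it, and both copies are at most $\mathrm{Var}(M_{2b}(i)\mid\text{sites})$. Therefore
$$E|s_I-v_I(b)|\le2(v(2b)-v(b))\to0,$$
which proves the second claim.

*Step 2: the martingale increments.* Put $\phi_q(u)=(1\{u\le q\}-q)/(q(1-q))$. The increment $M_{k+1}(i)-M_k(i)$ equals
$$\psi_{ij}(k,\xi,u):=C_k(i,j)\,\phi_{M_k(j)}(u)$$
evaluated at $j=I_{k+1}$ and $u=V_{k+1}$. For fixed $\omega$, define
$$\|\psi_{ij}\|^2=\sum_{k=b}^{N-1}E_\xi\int_0^1\psi_{ij}^2\,du,\qquad A_i=\sum_{k=b}^{N-1}\sum_jw_jC_k(i,j)^2 .$$
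Up to constants, $A_i$ is the predictable quadratic variation of the bounded martingale $M(i)$. Every tail of the sum over $k$ has bounded conditional mean. Expanding the square, and using the symmetry of $C_k$, we get
$$E_\xi A_i^2\lesssim1,\qquad\sum_jw_j\big(\|\psi_{ij}\|^2+\|\psi_{ji}\|^2\big)\lesssim1,\qquad EA_I\asymp v(N)-v(b). \tag{4.6}$$

For $c,c'\ge0$ and $q,q'\in[\frac14,\frac34]$,
$$\int_0^1(c\phi_q-c'\phi_{q'})^2du\asymp(c-c')^2+c^2|q-q'|. \tag{4.7}$$
To see this, note that between $q$ and $q'$ the two functions $\phi$ have opposite signs and modulus at least one. So the integral is at least $c^2|q-q'|$. The remaining bounds follow from the triangle inequality, $\int\phi_{q'}^2\asymp1$ and $\int(\phi_q-\phi_{q'})^2\lesssim|q-q'|$.

Orthogonality of martingale increments gives
$$\sum_jw_j\|\psi_{ij}-\psi'_{ij}\|^2=E_\xi(D_N(i)-D_b(i))^2\le E_\xi D_N(i)^2\le|D_b(i)|+\Delta_i. \tag{4.8}$$
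By (4.7) and the symmetry of $C_k$, the corresponding sum for $\psi_{ji}-\psi'_{ji}$ is bounded, up to a constant, by the left side of (4.8) plus $E_\xi[A_i\max_{b\le k\le N}|D_k(i)|]$. The Cauchy–Schwarz and Doob inequalities yield
$$\sum_jw_j\big(\|\psi_{ij}-\psi'_{ij}\|^2+\|\psi_{ji}-\psi'_{ji}\|^2\big)\lesssim\big(|D_b(i)|+\Delta_i\big)^{1/2}. \tag{4.9}$$

*Step 3: the increments do not depend on $\omega$.* Inequality (4.9) says that $\psi_{ij}$ is almost determined by $M_b(i)$, and also by $M_b(j)$. These two variables are almost independent. We deduce that
$$E\|\psi_{IJ}-\psi'_{IJ}\|^2\to0. \tag{4.10}$$

Fix $\varepsilon\le1/4$ and put $\delta=\varepsilon^6/2$. Append independent uniform variables $\tau_i$ to $\omega$, and define labels $\ell_i(\omega)=\lfloor M_b(i)/\varepsilon+\tau_i\rfloor$. Each label takes at most $1/\varepsilon$ values, with probabilities $\pi_i(\cdot)$. Call a value heavy if its probability is at least $\varepsilon^2$. The other values have total probability at most $\varepsilon$.

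The probability of a label value given $M_b(i)$ is a $1/\varepsilon$-Lipschitz function of $M_b(i)$. So for $j-i\notin\mathcal N_\delta$ and heavy values $x,y$, association and (4.1) give
$$\Pr\nolimits_\omega\{\ell_i=x,\ell_j=y\}\ge\pi_i(x)\pi_j(y)-\delta/\varepsilon^2\ge\tfrac12\pi_i(x)\pi_j(y).$$
Define
$$\lambda_i(\omega,\omega'')=\frac{1\{\ell_i(\omega)=\ell_i(\omega'')\text{ and this value is heavy}\}}{\pi_i(\ell_i(\omega))}.$$
This weight is at most $\varepsilon^{-2}$ and has mean at most one in either argument. On its support, $|M_b(i)-M_b''(i)|\le2\varepsilon$.

If $j-i\notin\mathcal N_\delta$ and both $\ell_i(\omega)$ and $\ell_j(\omega')$ are heavy, then $E_{\omega''}[\lambda_i(\omega,\omega'')\lambda_j(\omega',\omega'')]\ge\frac12$. Hence
$$\|\psi_{ij}-\psi'_{ij}\|^2\le4E_{\omega''}\Big[\lambda_i(\omega,\omega'')\lambda_j(\omega',\omega'')\big(\|\psi_{ij}-\psi''_{ij}\|^2+\|\psi'_{ij}-\psi''_{ij}\|^2\big)\Big].$$
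In the first term, integrate out $\omega'$ and apply (4.9) at $i$. In the second, integrate out $\omega$ and apply (4.9) at $j$. By (4.6), labels that are not heavy contribute $O(\varepsilon)$. Pairs with $j-i\in\mathcal N_\delta$ contribute $O(N|\mathcal N_\delta|n^{-d})$. Altogether,
$$E\|\psi_{IJ}-\psi'_{IJ}\|^2\lesssim\sqrt\varepsilon+\varepsilon^{-2}(E\Delta_I)^{1/2}+N|\mathcal N_\delta|n^{-d}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves (4.10).

*Step 4: the increments vanish.* By (4.10), (4.8) and Doob's inequality,
$$E\max_{b\le k\le N}(D_k(J)-D_b(J))^2\to0 .$$
By (4.10) and (4.7),
$$E\sum_{k=b}^{N-1}C_k(I,J)^2|D_k(J)|\to0 .$$
Together with (4.6), these give $E[A_J|D_b(J)|]\to0$.

Now $A_j$ does not depend on $\omega'$, and $E_{\omega'}|D_b(j)|\ge E_{\omega'}D_b(j)^2\ge s_j$. Thus $E[A_Js_J]\to0$. By (4.5) and the bound on $EA_J^2$, we get $EA_J\to0$. So $v(N)-v(b)\to0$, contradicting (4.4). ∎

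### 4.4 Proof of Proposition 3.3

Fix a small $\varepsilon>0$ and put $K=\lceil\varepsilon^{-2}\rceil$. By Lemma 4.3 and a diagonal argument, there is $c\in(0,1)$ such that $b=\lfloor cn^d\rfloor$ satisfies $v(Kb)\le\varepsilon^2$ for all large $n$.

Take $N=\lceil n^d/\varepsilon\rceil$. The harmonic sum in Lemma 4.2 is bounded in $n$. We can therefore choose $m$ and then $\delta$, independently of $n$, so that the bound of that lemma is $O(\varepsilon)$. Averaging the observations made at $i$ gives $E(p_i-M_N(i))^2\le1/(Nw_i)$. Consequently
$$n^{-d}\sum_{i\in\Lambda_n}E|p_i-\hat p_i|\le\varepsilon':=C_d\sqrt\varepsilon .$$
Fix a realization of the sites for which this holds. The field $p$ still has law $\mu$, and $\hat p_i$ depends only on independent variables attached to $i+\mathcal N_\delta$.

Consider a partition of $\mathbb Z^d$ into finite cells. Let $\tilde p$ have the law of $p$ on each cell, independently across cells. Call $i$ interior if its cell contains $i+\mathcal N_\delta$.

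On the interior sites of $\Lambda_n$, the field $\hat p$ is already independent across cells. Taking an independent copy of $(p,\hat p)$ for each cell therefore couples $\tilde p$ to $\hat p$ on those sites, again with error at most $\varepsilon'$. So $p$ and $\tilde p$ can be coupled on $\Lambda_n$ with mean error at most $2\varepsilon'$ plus the fraction of sites that are not interior.

Now choose the partition at random. Give the sites i.i.d. uniform labels, and group the sites $i$ according to the location of the smallest label in $i+[-L,L]^d$. For large $L$, a site fails to be interior with probability at most $\varepsilon'$. Fill each cell using a second uniform variable at its defining location. By stationarity, $\tilde p$ is a factor of an i.i.d. field. It can be coupled with $p$ on all large boxes with mean error at most $3\varepsilon'$.

Let $f$ be a finite-valued step function whose jumps avoid the atoms of $p_0$. For $t>0$,
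$$\Pr\{f(p_i)\ne f(\tilde p_i)\}\le\Pr\{p_0\text{ is within }t\text{ of a jump}\}+E|p_i-\tilde p_i|/t .$$
Thus $(f(p_i))$ is a $\bar d$-limit of Bernoulli fields, and is Bernoulli. A refining sequence of such functions generates $X$. ∎

## 5 The Monotonicity of the Entropy Rate

For a finite-valued sequence with entropy rate $h(X)$, the quantity $H(X_0)-h(X)$ is the mutual information per variable. Equivalently, it is the negative entropy rate of the checkerboard copulas. Write $X\le_{SM}X'$ if every supermodular function of finitely many coordinates has at least as large a mean under $X'$ as under $X$. This forces equal marginals.

The weak inequality below is that of Tenzer and Elidan. The point is that it remains strict after passing to rates.

**Theorem 5.1.** *Let $X\le_{SM}X'$ be ergodic MTP2 sequences on a finite alphabet. Then $h(X')\le h(X)$, with equality only if $X$ and $X'$ have the same law.*

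**Proof.** Let $P,P'$ be the laws on $\Lambda_n$. Testing the order with $\log P$ gives
$$\beta_n:=KL(P'\|P)\le H(P)-H(P').$$
If $P$ has zeros, test with strictly positive MTP2 approximations, obtained from coordinatewise kernels proportional to $\varepsilon^{|x-y|}$, and pass to the limit. This proves $h(X')\le h(X)$.

If the rates agree, then $\beta_n=o(n)$. Choose $k\to\infty$ with $\beta_n=o(k)$ and $k=o(n)$, and sample sites uniformly from $\Lambda_n$. Both sequences are mixing by Theorem 3.1(c). Lemma 4.3 and (4.2) give $v(k)\to0$ for both.

Their means agree, so $d_k\to0$ in Lemma 4.1, and hence $d_\infty\to0$. The two laws can therefore be coupled on $\Lambda_n$ with a vanishing expected fraction of disagreements. By stationarity they coincide. ∎

## 6 Examples

* **Hidden Markov copula models.** A stationary Markov chain with a TP2 transition density, observed through a TP2 kernel, is MTP2. So are its monotone quantizations, which are usually not Markov of any order. Theorem 3.1 applies to all of them.

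* **Archimedean sequences.** A completely monotone generator gives MTP2 copulas in every dimension (Tenzer and Elidan, 2016). The Kronecker factor is generated by the frailty variable and all pieces are singletons. Part (a) recovers the usual mixture representation.

* **Pieces on progressions.** Place independent copies of an ergodic MTP2 chain $Z$ with values in $(0,1)$ on the even and the odd sites. Put $X_i=Z_i+\zeta_{i\bmod2}$, where $\zeta_0,\zeta_1$ are independent fair bits. This sequence is stationary and MTP2, and its pieces occupy the two parity classes.

* **Part (c) fails for $d=2$.** Let $O$ be a stationary Ornstein–Uhlenbeck process and put $X_{(i,j)}=O(i+j\sqrt2)$. This field is MTP2 and ergodic. It is rigid, because $i+j\sqrt2$ comes arbitrarily close to zero.

* **Association does not suffice.** A Gaussian sequence whose spectral measure is the Riesz product $\prod_k(1+a_k\cos4^kt)$, with $0\le a_k\le1$, has nonnegative covariances and is associated (Pitt, 1982). For $a_k=1$ it is ergodic and not mixing. For $a_k=k^{-1/2}$ it is mixing with singular spectrum, and hence not Bernoulli.

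## 7 Conclusion

For a stationary totally positive sequence, all long-range order is almost periodic, and what remains after conditioning on it consists of independent Bernoulli pieces. Spearman's rho detects the first component. When that component is absent, entropy determines the process up to isomorphism.

Two questions remain open here. For $d\ge2$, Theorem 3.1 describes the field given its rigid factors but does not classify those factors. The Ornstein–Uhlenbeck example suggests that they arise from Bernoulli actions of locally compact groups. Also, our proofs use compactness and give no rates, which would be needed for finite-sample model selection.
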